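# From Bits to Regret: A Rate–Distortion Theorem for Interactive Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent can pay for knowledge with regret, by experimenting, or with bits, by consulting an outside source. We characterize the trade-off between the two for every prior on a finite model space and every form of feedback. The least Bayesian regret attainable with $b$ bits is a distortion–rate function, up to a factor polylogarithmic in the number of models and the horizon $T$, and a shift of $\log\log T+O(1)$ bits. The main step shows that, at a polylogarithmic cost in regret, any adaptive dialogue with the source can be replaced by one message, sent before play, that carries one more bit. For linear bandits we remove all logarithmic factors: the worst-case regret with $b$ bits is of order $\min\{T\,4^{-b/(d-1)},\ d\sqrt T\,2^{-b/(d-1)}\}$.

## 1 Introduction

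A learner in a bandit, partial monitoring or reinforcement learning task finds good decisions by trying bad ones. Regret is the bill for these experiments. Often the learner can also consult a person, a language model or a more experienced agent. What it obtains in this way is naturally counted in bits.

Shufaro et al. (2025) asked how the two quantities convert. In their example, a newcomer uses outside knowledge to match an agent that has already paid for its experience. They state worst-case bandit bounds in terms of accumulated information and prior entropy. Such bounds do not say what the best $b$ bits are worth in a given task.

The difficulty is that bits and experiments interact. An answer may name a good decision, point to a cheap experiment, or be meaningless until data arrive. The best question may also depend on the noise seen so far. We allow all of these possibilities and ask:

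*Given a task and a prior, how many bits does it take to bring the regret down to a prescribed level?*

### 1.1 Contributions

**A method for agents that ask questions.** Theorem 3.1 converts any agent, together with its source, into a random book of deterministic plans, at a cost of one bit. It follows that little is lost by asking everything before the first round (Theorem 3.3).

**The trade-off for every prior.** Theorem 4.1 bounds the optimal regret from both sides by one distortion–rate function, built from the reward gaps and the pairwise Hellinger distances. Rewards need not be observed, and there is no additive $\sqrt T$ term. Corollary 4.2 is the frequentist version.

**Exchange rates for bandits.** In the standard bandit problems, regret falls exponentially with the number of bits (Table 1). For linear bandits, Theorem 4.5 gives the whole curve up to universal constants.

Section 2 sets up the problem, Section 3 develops the method, and Section 4 derives the trade-off. Sections 5 and 6 discuss earlier work and open questions. The appendices contain the proofs.

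## 2 Setting and Preliminaries

A task has a decision space $\Pi$, a model space $\mathcal M$ and a prior $P$ on $\mathcal M$. A model $M$ assigns to each decision $a$ an observation law $M(a)$ and a mean reward $\mu_M(a)\in[0,1]$. The gap of $a$ is $\Delta_M(a)=\sup_{a'}\mu_M(a')-\mu_M(a)$. Spaces are standard Borel and kernels are measurable. In Sections 3 and 4.1, $\mathcal M$ has finite size $N\ge2$, and $L=\log(4NT)$.

A model $M\sim P$ is drawn once. Write $\mathcal H_t=(Z_i,a_i,O_i)_{i\le t}$. In round $t=1,\dots,T$:

1. the source sends an answer $Z_t\sim\kappa_t(\cdot\mid M,\mathcal H_{t-1})$;
2. the agent selects $a_t\sim p_t(\cdot\mid\mathcal H_{t-1},Z_t)$;
3. the agent observes $O_t\sim M(a_t)$.

A *protocol* is a choice of the kernels $\kappa_t$ and $p_t$. Its regret under $M$ is $r(M)=\mathbb E_M\sum_t\Delta_M(a_t)$. It *uses $b$ bits* if
$$\sum_{t=1}^T I(M;Z_t\mid\mathcal H_{t-1})\le b .$$
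It is an *advance* protocol if $Z_2,\dots,Z_T$ are constant. We write $\mathcal{BR}^*_P(T,b)$ for the infimum of $\mathbb E_P\,r(M)$ over all protocols that use $b$ bits.

**Example 2.1 (Questions).** Suppose that the agent adaptively asks yes/no questions about $M$, on average $b$ in total. This uses $b$ bits, even if the answers are noisy. The agent's private randomness can be placed in $Z_1$ at no cost.

**Example 2.2 (Contexts and episodes).** If a context is drawn independently in each round given $M$, let a decision be a map from contexts to actions, and include the context in $O_t$. In episodic reinforcement learning, a decision is a policy and $O_t$ is a trajectory. The setting of Shufaro et al. (2025) is therefore included.

**Additional notations.** We write $\log$ for base 2 and $\ln$ for base $e$. The symbols $c$ and $C$ denote positive universal constants. The squared Hellinger distance is $D_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A *plan* is a sequence $\mathbf a\in\Pi^T$. It defines the pseudometrics
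$$d^{\mathbf a}_t(M,M')=\Big(\sum_{i\le t}D_{\rm H}^2\big(M(a_i),M'(a_i)\big)\Big)^{1/2},\qquad 0\le t\le T .$$

**Table 1.** Worst-case regret with $b$ bits, in the ranges stated in Section 4.

| Problem | Regret | Tight up to |
|---|---|---|
| $K$-armed bandit | $\sqrt{KT}\,2^{-b/2}$ | logarithms |
| Lipschitz bandit | $T^{\frac{d+1}{d+2}}\,2^{-b/(d+2)}$ | logarithms |
| Linear bandit | $\min\{T4^{-b/(d-1)},\,d\sqrt T2^{-b/(d-1)}\}$ | universal constants |

## 3 Regret Lower Bounds Using Books of Plans

An adaptive agent is hard to analyze because its questions and decisions both react to noise. We replace it by an object that contains no noise.

**Definition 3.1.** A *book* consists of a set $S\subseteq\mathcal M$ and a plan $\mathbf a^M$ for each $M\in S$. It is *$\gamma$-separated* if, whenever $\mathbf a^M\ne\mathbf a^{M'}$ and their longest common prefix has length $t$, we have $d_t^{\mathbf a^M}(M,M')\ge\gamma$. The *cost* of $M$ is $\sum_t\Delta_M(a_t^M)$.

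In words, two plans may part only after their shared decisions have begun to tell the two models apart. The next theorem shows that every protocol can be expressed in this form.

**Theorem 3.1.** Fix a protocol and any kernels $q_t(\cdot\mid\mathcal H_{t-1})$ that do not depend on the model. Put
$$b(M)=\mathbb E_M\sum_t D_{\rm KL}\big(\kappa_t(\cdot\mid M,\mathcal H_{t-1})\,\big\|\,q_t(\cdot\mid\mathcal H_{t-1})\big).$$
There are laws $\mathbb Q$ and $(\mathbb P_M)_{M\in\mathcal M}$ on $\gamma$-separated books, where $1/\gamma\le CL^2\log L$, such that for every $M$:

1. under $\mathbb P_M$ we have $M\in S$, and $\mathbf a^M$ has the law of the protocol's decisions under $M$;
2. $D_{\rm KL}(\mathbb P_M\|\mathbb Q)\le b(M)+1$, with divergences measured in bits.

The proof is in Appendix B.1. It simulates the protocol on clusters of models that are still statistically close, and splits a cluster at a random radius when it grows too wide.

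Conversely, an agent can follow a book without knowing the model.

**Proposition 3.2.** Given a $\gamma$-separated book, there is an agent that asks no questions and whose regret under each $M\in S$ is at most $\lceil 2L/\gamma^2\rceil$ times the cost of $M$, plus 1.

Now take $q_t$ to be the conditional law of $Z_t$ given $\mathcal H_{t-1}$ under the prior, so that $\mathbb E_P\,b(M)\le b$. A book drawn from $\mathbb P_M$ then has mutual information at most $b+1$ with $M$. Sending this book as the only message and applying Proposition 3.2 proves the following.

**Theorem 3.3 (Asking first).** For every protocol that uses $b$ bits and has regret $r(\cdot)$, there is an advance protocol that uses $b+1$ bits and has regret at most $CL^5\log^2L\cdot r(M)+1$ under every $M$.

## 4 The Regret–Information Trade-off

### 4.1 Arbitrary Priors

We first measure how hard a set of models is. A *reference* $\bar M$ for $S$ assigns to each decision $a$ one of the laws $\{M(a):M\in S\}$. Define
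$$\operatorname{dec}_T(S)=\sup_{\bar M}\ \inf_{\mathbf a\in\Pi^T}\ \max_{M\in S}\ \sum_{t=1}^T\Delta_M(a_t)\,\mathbf 1\{d^{\mathbf a}_{t-1}(M,\bar M)<1\}.$$
This is the regret that a fixed plan incurs before it distinguishes the truth from the reference. It is a stopped variant of the decision–estimation coefficient of Foster et al. (2021).

We use it as a distortion measure. With the minimum taken over random sets $S$ jointly distributed with $M\sim P$, let
$$\mathcal D_P(b)=\min\big\{\mathbb E\operatorname{dec}_T(S)\ :\ M\in S\text{ almost surely},\ I(M;S)\le b\big\}.$$
No adaptive algorithm appears in this definition.

**Theorem 4.1.** For every task with $N$ models, every prior $P$, and all $T\ge1$ and $b\ge0$,
$$\frac{\mathcal D_P\big(b+\log\log(16T^2)\big)}{CL^4\log^2L}-1\ \le\ \mathcal{BR}^*_P(T,b)\ \le\ CL^2\,\mathcal D_P(b)+1 .$$
An advance protocol attains the upper bound.

The proof is in Appendix C.1. Within these factors, the best use of a source is to have it name an easy set that contains the true model. The theorem also answers the catch-up question. If the experienced agent expects regret $r$ over the next $T$ rounds, inverting the two inequalities at $r$ bounds the bits the newcomer needs from both sides.

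Without a prior, information is replaced by a covering number. Let $\chi(r)$ be the least number of sets with $\operatorname{dec}_T(S)\le r$ that cover $\mathcal M$.

**Corollary 4.2.** An advance message of length $\lceil\log\chi(r)\rceil$ gives regret at most $CL^2r+1$ under every model. Conversely, suppose that under every model an agent asks at most $b$ yes/no questions in expectation and has regret at most $r$. Then
$$b\ \ge\ \log\chi\big(CL^5\log^2L\cdot r\big)-\log\log N-3 .$$

Some slack in bits and some slack in regret are unavoidable in results of this form.

**Proposition 4.3.**

(a) For $T=N^2$, there are two tasks with the same prior, gaps and pairwise Hellinger distances such that $\mathcal{BR}^*_P(T,0)$ is at most 1 in one and at least $\sqrt T/16$ in the other.

(b) For arbitrarily large $L$, there is a task with $\mathcal{BR}^*_P(T,20)\le1$ in which every advance protocol that uses 21 bits has Bayesian regret at least $cL$.

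Appendices C.2 and C.3 prove these two statements.

### 4.2 Multi-Armed and Lipschitz Bandits

From now on the agent observes its mean reward plus standard Gaussian noise, and $b$ is a nonnegative integer. Evaluating $\mathcal D_P$ on a simple prior gives the following (Appendix C.4).

**Corollary 4.4.** Up to polylogarithmic factors and an additive constant, $\sup_P\mathcal{BR}^*_P(T,b)$ equals:

(a) $\sqrt{KT}\,2^{-b/2}$ for $K$ arms, when $4\log(16T^2)\le K2^{-b}\le T$;

(b) $T^{\frac{d+1}{d+2}}2^{-b/(d+2)}$ for rewards on $[0,1]^d$ that are 1-Lipschitz in the supremum norm, when $d$ is fixed and $2^b\le T^{d/2}$.

### 4.3 Linear Bandits

Let $\Pi\subset\mathbb R^d$ be compact, with $d\ge2$. The models are the vectors $\theta$ with $\mu_\theta(a)=\langle a,\theta\rangle\in[-1,1]$ for all $a\in\Pi$. Discretizing this class would make $L$ at least of order $d$, so we argue directly. Put
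$$\Psi=\min\big\{T\,4^{-b/(d-1)},\ d\sqrt T\,2^{-b/(d-1)}\big\}.$$

**Theorem 4.5.** The following hold for all $d\ge2$, $T\ge1$ and $b\ge0$.

(a) If $\Pi$ is the unit ball and $P$ is uniform on $\{1/2\le\|\theta\|\le1\}$, then $\mathcal{BR}^*_P(T,b)\ge c\Psi$.

(b) For every $\Pi$, one question with at most $2^b$ possible answers suffices for regret at most $C\Psi$ under every $\theta$.

(c) For every $\Pi$, an advance message of length $b$ suffices for regret at most $C\sqrt{1+b/d^2}\,\Psi$ under every $\theta$.

The proof is in Appendices C.5 and C.6. While $\Psi\ge d^2$, every $d-1$ bits halve it.

For the catch-up question, suppose that the first agent has played $t_0$ rounds and now suffers regret of order $d/\sqrt{t_0}$ per round. If $T\le t_0\le T^2/d^2$, matching this over $T$ rounds takes
$$\tfrac{d-1}{2}\log(t_0/T)\pm O(d)$$
bits in the worst case. Only the ratio of the two horizons matters. The message in part (c) omits the coarse location of $\theta$, which is cheap to learn by playing, and supplies the fine detail, which is expensive.

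## 5 Related Work

**Bayesian setting.** Russo and Van Roy (2016) bound regret by the entropy of the optimal decision. Russo and Van Roy (2022) and Arumugam and Van Roy (2021) replace entropy by a rate–distortion function, and Xu et al. (2026) study the bits needed to reach a reward level. Those quantities measure the description of a good decision and do not involve the feedback. Ours measures the description of a set on which learning is cheap. Shufaro et al. (2026) bound regret by the entropy left by a given source, whereas we optimize over sources.

**Complexity of decision-making.** The decision–estimation coefficient (Foster et al., 2021; Foster, Golowich and Han, 2023) characterizes minimax regret without a source, up to an estimation factor governed by $\log N$. Chen et al. (2024) add a covering number of models by decisions. The number $\chi(r)$ combines these two ideas. Xu (2026) gives dynamic programs whose upper and lower values match under further conditions. Foster, Foster, Golowich and Rakhlin (2023) show that pairwise divergences cannot characterize tasks with hidden rewards. Proposition 4.3(a) is an instance of their phenomenon, and Theorem 4.1 shows that a small shift in bits removes it.

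**Information-theoretic methods.** Counting bits of advice is standard for online algorithms (Emek et al., 2011). Minimizing information over random sets that contain the source symbol goes back to Körner (1973). Theorem 3.1 borrows exponential radii from Bartal (1996), the choice of shell from Seymour (1995), and the change of measure along one branch from Lyons et al. (1995). Decompositions of growing metrics are used in dynamic graph algorithms (Chechik and Zhang, 2020), and random thresholds in replicable learning (Impagliazzo et al., 2022).

**Linear bandits.** The case $b=0$ of Theorem 4.5 is known: see Rusmevichientong and Tsitsiklis (2010) for the lower bound and arXiv:2612.23457 for elimination without logarithms. Part (c) adapts the binning idea of Wyner and Ziv (1976). Lau et al. (2026) limit the bits in the reward feedback, which is a different constraint.

## 6 Conclusions and Future Work

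For every prior on finitely many models, the value of outside information is governed by a distortion–rate function over easy sets, and the information can be delivered before play. In the standard bandit problems, regret decays exponentially in the number of bits.

**Limitations.** The two sides of Theorem 4.1 differ by a factor $L^6\log^2L$, which is large for high-dimensional classes. The best exponent of $L$ in Theorem 3.3 lies between 1 and 5, and we have not determined it. We assume that the source knows the model and follows the protocol, and we make no claim of computational efficiency. Sources that cannot be trusted are a natural next step.

## A Useful Facts

**(F1)** If $dP/dQ\le B$, then $D_{\rm KL}(P\|Q)\le(2+\ln B)D_{\rm H}^2(P,Q)$ nats (Yang and Barron, 1998).

**(F2)** Let $\ell$ be the likelihood of the first $t$ observations of a fixed plan $\mathbf a$. Markov's inequality applied to $\sqrt{\ell(M')/\ell(M)}$ gives
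$$\Pr\nolimits_M\big[\ell(M')\ge e^{-\lambda}\ell(M)\big]\le\exp\big(\lambda/2-d_t^{\mathbf a}(M,M')^2/2\big).$$

**(F3)** For any law $Q$, $I(X;Y)\le\mathbb E\,D_{\rm KL}(P_{Y|X}\|Q)$. For any event $E$, $D_{\rm KL}(P\|Q)\ge P(E)\log(1/Q(E))-1$ bits.

**(F4)** Let $A\subset\mathbb R^d$ be compact, let $\alpha,\delta\in(0,1]$, and let the noise be $O(1)$-subgaussian. A fixed design of at most $Cd(d+\ln(1/\delta))/\alpha^2$ decisions from $A$ gives an estimate with $\max_{a\in A}|\langle a,\hat\theta-\theta\rangle|\le\alpha$, with probability at least $1-\delta$. This is least squares on a rounded Kiefer–Wolfowitz design (Lattimore and Szepesvári, 2020, Chapters 20–21).

**(F5)** For a convex body $A\subset\mathbb R^d$ with centroid 0 and $\eta\in(0,1/2)$, some polytope with at most $e^{Cd}\eta^{-(d-1)/2}$ vertices lies between $(1-\eta)A$ and $A$ (Naszódi et al., 2020).

We use (F5) in the following form. For $d\ge2$, each nonempty compact convex $A\subset\mathbb R^d$ and each $s\ge1$, there is a list $\mathcal L(A,s)\subseteq A$ of at most $s$ points such that
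$$\min_{\mathcal L(A,s)}f\le Cs^{-2/(d-1)}\max_Af\quad\text{for every affine $f$ with }\min_Af=0.\tag{1}$$
To see this, apply (F5) in the affine hull of $A$ with $\eta=(e^{Cd}/s)^{2/(d-1)}$, and move a minimizer of $f$ a fraction $\eta$ of the way to the centroid. If $\eta\ge1/2$, any single point will do.

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Set
$$\Lambda=2+\ln N,\quad m=1+\lceil\log\log N\rceil,\quad D=\frac1{2\Lambda},\quad w=\frac D{2m},\quad g=\frac1{40\Lambda},\quad\gamma=2gw .$$
Then $1/\gamma=80\Lambda^2m\le CL^2\log L$.

**Step 1: the splitting rule.** Let $V\subseteq\mathcal M$ have diameter greater than $D$ in a pseudometric $d$. Write $B(x,\rho)$ for closed balls in $V$. Two of the balls of radius $D/2$ are disjoint, so we can choose $x$ with $|B(x,D/2)|\le|V|/2$.

Put $u_i=\ln(|V|/|B(x,iw)|)$ for $0\le i\le m$. Then $\ln N\ge u_0\ge\dots\ge u_m\ge\ln2$. Since $2^m\ln2>\ln N$, some $i<m$ satisfies $u_i\le2u_{i+1}$. Fix such an $i$ and write $u=u_i$. All these choices follow a fixed deterministic rule.

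Draw $\xi\in[0,1]$ with density proportional to $e^{-2u\xi}$, and put $\rho=(i+\xi)w$. Split $V$ into $B(x,\rho)$ and its complement. Both parts are nonempty. A model $M\in V$ is *grazed* by this split if $|d(x,M)-\rho|<\gamma/2$.

**Step 2: the law $\mathbb Q$.** We maintain a partition of $\mathcal M$ into clusters, each carrying a simulated history. Initially there is one cluster, with the empty history. In round $t$, each cluster $V$, with history $h$, does the following using fresh randomness.

1. Draw $z\sim q_t(\cdot\mid h)$ and $a\sim p_t(\cdot\mid h,z)$.
2. Let $d$ be the pseudometric defined by the cluster's $t$ decisions, including $a$. Apply the splitting rule until every part of $V$ has diameter at most $D$.
3. For each part $W$, draw $o$ from the mixture $|W|^{-1}\sum_{M'\in W}M'(a)$. Make $W$ a cluster with history $(h,z,a,o)$.

There are fewer than $N$ splits in total. At the end, let $S$ be the set of models that were never grazed. Let $\mathbf a^M$ be the sequence of decisions in the history of the cluster containing $M$.

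This book is $\gamma$-separated. Indeed, two models of $S$ with different plans were split apart in some round $t$, and their plans agree through that round. They lay on opposite sides of the radius and neither was grazed. By the triangle inequality, their distance in round $t$ was at least $\gamma$.

**Step 3: the law $\mathbb P_M$.** Run the same process with three changes, made only in the cluster that currently contains $M$:

- draw $z$ from $\kappa_t(\cdot\mid M,h)$;
- condition each radius on not grazing $M$;
- draw $o$ from $M(a)$.

Then $M\in S$. The history of this cluster evolves exactly as the protocol does under $M$, whatever the radii are. This proves claim 1.

Both processes consist of a bounded number of successive draws. By the chain rule, their divergence is the expected sum of the conditional divergences of the changed draws. The answers contribute $b(M)$ bits. We bound the other two contributions in nats.

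**Step 4: the radii.** Consider a split of a set $V\ni M$. Under the unconditioned law of the radius, let $p$ be the probability that $M$ is grazed. Let $q$ be the probability that $M$ lies in the ball and is not grazed.

On $[0,1]$, the density $f$ of $\xi$ satisfies
$$f(y)=2u\big(\Pr[\xi\ge y]+\zeta\big),\qquad\zeta=\frac{e^{-2u}}{1-e^{-2u}}\le\tfrac43e^{-2u}\le\tfrac13 .$$
The grazing values of $\xi$ form an interval of length at most $2g$, and on it $\Pr[\xi\ge y]\le p+q$. Hence $p\le4gu(p+q+\zeta)$. Since $4gu\le1/10$, we get $p\le2/15$ and $p\le\frac{40}9gu(q+\zeta)$. The divergence of this draw is therefore
$$\ln\frac1{1-p}\le\frac p{1-p}\le6gu(q+\zeta).$$

Let $X$ be the decrease, at this split, of the natural logarithm of the size of the set containing $M$. If $M$ lies in the ball, then $X\ge u_{i+1}\ge\max\{u/2,\ln2\}$. Under $\mathbb P_M$ this has conditional probability $q/(1-p)\ge q$. Otherwise at least a fraction $e^{-u}$ of $V$ is removed, so $X\ge e^{-u}$.

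Since $\ln2\ge e^{-u}$, the conditional mean $\bar X$ of $X$ is at least both $qu/2$ and $e^{-u}$. Also $u\zeta\le\frac43ue^{-2u}\le e^{-u}/2$. The divergence of the draw is thus at most $6g(2\bar X+\bar X/2)=15g\bar X$.

The decreases add up to at most $\ln N$. So the radii contribute at most $15g\ln N\le3/8$.

**Step 5: the observations.** Let $V_t$ be the cluster of $M$ after the splits of round $t$. Its mixture gives $M$ weight at least $1/N$. By (F1) and the convexity of $D_{\rm H}^2$, the sum of the divergences is at most
$$\Lambda\sum_t\frac1{|V_t|}\sum_{M'\in V_t}D_{\rm H}^2\big(M(a_t),M'(a_t)\big).$$
For $M'\in V_1$, let $t(M')$ be the last round with $M'\in V_t$. The sets $V_t$ decrease, and $V_{t(M')}$ has diameter at most $D$ in the pseudometric of round $t(M')$. So $M'$ contributes at most $D^2/|V_{t(M')}|$ to the double sum.

List $V_1$ in decreasing order of $t(\cdot)$, starting with $M$, which contributes nothing. The $j$-th model has $|V_{t(M')}|\ge j$. The display is therefore at most $\Lambda D^2\sum_{j=2}^N1/j\le\Lambda^2D^2=1/4$.

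Finally, $3/8+1/4<\ln2$. The book is a function of the process, so claim 2 follows by data processing. ∎

### B.2 Proof of Proposition 3.2

Play in blocks of $k=\lceil2L/\gamma^2\rceil$ identical decisions until the horizon ends. Before block $t+1$, consider the models of $S$ whose plans start with the $t$ block decisions made so far. Select one of maximum likelihood and use the next decision of its plan.

Couple this run with the run that follows $\mathbf a^M$ in blocks. If the two ever differ, some $M'$ with a different plan is at least as likely as $M$ at the end of their common prefix. By (F2) and a union bound, this has probability at most $Ne^{-k\gamma^2/2}\le1/T$, so it adds at most 1 to the regret. Otherwise the regret is at most $k$ times the cost of $M$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

**Lemma C.1.** If every model of a $\gamma$-separated book on $S$ has cost at most $r$, then $\operatorname{dec}_T(S)\le\lceil4/\gamma^2\rceil r$.

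*Proof.* Fix a reference $\bar M$. Let $\tau(M)$ be the first $t$ with $d_t^{\mathbf a^M}(M,\bar M)\ge\gamma/2$, or $T$ if there is none. Choose $M_0\in S$ that maximizes $\tau$.

Every plan $\mathbf a^M$ agrees with $\mathbf a^{M_0}$ in its first $\tau(M)$ entries. Otherwise both models would be at distance less than $\gamma/2$ from $\bar M$ on their common prefix, which contradicts separation.

Repeat each entry of $\mathbf a^{M_0}$ exactly $k=\lceil4/\gamma^2\rceil$ times, and truncate to length $T$. After $k\tau(M)$ rounds, either the horizon has ended or the distance from $M$ to $\bar M$ is at least 1. The stopped regret of $M$ is thus at most $kr$. ∎

**Lemma C.2.** For each nonempty $S$, some agent that asks no questions has regret at most $CL^2\operatorname{dec}_T(S)+1$ under every $M\in S$.

*Proof.* Put $\lambda=\ln(4N^2T)$ and $k=\lceil48\lambda\rceil$. The agent works in phases and keeps a set $V$ of models, initially $S$.

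At the start of a phase it builds a reference. For a decision $a$ and $M\in V$, let $\rho_a(M)$ be the least radius for which the closed Hellinger ball around $M(a)$ contains $M'(a)$ for more than half of the $M'\in V$. Let $\bar M(a)$ be the law of a model that minimizes $\rho_a$.

Any two such balls intersect, so $D_{\rm H}(M(a),\bar M(a))\le2\rho_a(M)$. By the minimality of the radius, for each $a$ and $M\in V$, at least half of the $M'\in V$ satisfy
$$D_{\rm H}(M(a),M'(a))\ge\tfrac12D_{\rm H}(M(a),\bar M(a)).\tag{2}$$

The agent chooses a plan whose stopped regret for $\bar M$ is at most $\operatorname{dec}_T(S)+\eta$ on $S$, and plays it in blocks of $k$ rounds. After each block it deletes $M'$ if, on the data of this phase, some model of $S$ is more than $e^\lambda$ times as likely as $M'$. The phase ends once at least a third of its initial set has been deleted. If no model is left, the agent plays arbitrarily. There are at most $\min\{N,CL\}$ phases.

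Suppose that the true model $M$ is in $V$ at the start of a phase. By Ville's inequality, it is deleted during the phase with probability at most $Ne^{-\lambda}$.

Let $\tau$ be the first index at which the distance from $M$ to $\bar M$ along the plan reaches 1, and suppose that it exists. Weight each index $t\le\tau$ by $D_{\rm H}^2(M(a_t),\bar M(a_t))$. On average over $M'\in V$, inequality (2) holds on at least half of the weight. So for at least a third of the $M'$ it holds on at least a quarter of the weight, and these satisfy $d_\tau(M,M')^2\ge1/16$. By (F2), each of them survives block $\tau$ with probability at most $e^{\lambda/2-k/32}\le e^{-\lambda}$.

Outside an event of probability $2N^2e^{-\lambda}=1/(2T)$, the true model is therefore never deleted and no phase continues past its block $\tau$. Each phase then costs at most $k(\operatorname{dec}_T(S)+\eta)$, and this also holds when $\tau$ does not exist. Taking $\eta$ small completes the proof. ∎

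For the upper bound of the theorem, let the source send a set $S$ that attains $\mathcal D_P(b)$, and apply Lemma C.2.

For the lower bound, take a protocol that uses $b$ bits and has Bayesian regret $r$. Draw a book from $\mathbb P_M$, with $q_t$ chosen as for Theorem 3.3. By (F3), its mutual information with $M$ is at most $b+1$. The cost $Y$ of the true model has mean $r$.

Put $j=\lceil\log\max\{1,Y\}\rceil$, which takes at most $2+\log T$ values. Let $S'$ consist of the models of the book with cost at most $2^j$. Then $M\in S'$ and
$$I(M;S')\le b+1+\log(2+\log T)=b+\log\log(16T^2).$$
Lemma C.1 gives $\mathbb E\operatorname{dec}_T(S')\le\lceil4/\gamma^2\rceil(2r+1)\le CL^4\log^2L\cdot(r+1)$. ∎

### C.2 Proof of Corollary 4.2

The first claim follows from Lemma C.2. For the converse we may assume $b\le\log N$, because singletons have $\operatorname{dec}_T=0$.

Apply Theorem 3.1 with $q_t$ answering each question by a fair coin. Then $D_{\rm KL}(\mathbb P_M\|\mathbb Q)\le b+1$ for every $M$. Let $S'$ consist of the models of the book with cost at most $(b+3)r$. Markov's inequality gives $\mathbb P_M(M\in S')\ge(b+2)/(b+3)$. By (F3), $\mathbb Q(M\in S')\ge2^{-b-3}$.

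Hence $\lceil2^{b+3}\ln N\rceil\le2^{b+3}\log N$ independent copies of $S'$ under $\mathbb Q$ cover $\mathcal M$ with positive probability. By Lemma C.1, each nonempty copy has $\operatorname{dec}_T\le CL^5\log^2L\cdot r$. ∎

### C.3 Proof of Proposition 4.3

(a) The model $i$ is uniform on $\{1,\dots,N\}$, and decision $j\in\{1,\dots,N\}$ has gap $\mathbf 1\{j=i\}$. In the first task, with probability $1/N$ a round displays a uniform index other than $i$. In the second, with probability $1/(N(N-1))$ it displays $i$. Otherwise nothing is displayed. In both tasks, distinct models are at squared Hellinger distance $2/(N(N-1))$.

In the first task, play decision 1 until an index appears and then play that index. The Bayesian regret is at most 1. In the second, with probability at least $1/16$ nothing is ever displayed. On that event the decisions are independent of $i$, and the expected regret is $T/N=\sqrt T$.

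(b) Let $T=n$ be a multiple of 10. The model consists of independent uniform 20-bit strings $(x_i,y_i)_{i\le n}$, so $L$ is of order $n$. The decision "look" has gap 1 and displays $(i,x_i)$ for a uniform index $i$. A decision $(i,x,y)$ displays nothing. It has gap 0 if $(x,y)=(x_i,y_i)$ and gap 1 otherwise. Looking once and then asking for $y_i$ gives regret 1.

Suppose that an advance protocol with $I(M;Z_1)\le21$ has regret below $n/100$. Stop it if it attempts more than $n/10$ looks. By Markov's inequality, its decision in a uniformly random round still has gap 0 with probability at least $0.89$.

Draw the indices of the $n/10$ looks beforehand, and condition on them throughout. They form a set $U$ that contains each index with the same probability, at most $1/10$. Shearer's inequality gives $I(y_U;Z_1\mid x,U)\le2.1$.

A guess that is conditionally independent of $y_U$ is correct at an index in $U$ with probability at most $2^{-20}$. By (F3), the protocol is correct at an index in $U$ with probability at most $3.1/20$. Similarly, given $x_U$, the message carries at most 21 bits about the pairs outside $U$. So the protocol is correct at an index outside $U$ with probability at most $22/40$. The sum is less than $0.89$, a contradiction. ∎

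### C.4 Proof of Corollary 4.4

Take $K$ disjoint regions of $\Pi$ and the uniform prior on $K$ models. The mean reward of model $i$ is nonnegative, has maximum $\epsilon$, and vanishes outside region $i$. Put $b'=b+\log\log(16T^2)$ and $s=K2^{-b'-1}$, and suppose that $s\ge\max\{2,T\epsilon^2\}$.

If $|S|\ge s$, the model with zero means is a reference for $S$. Any plan visits the region of some $i\in S$ at most $T/s$ times. The squared distance from that model to the reference is then at most $T\epsilon^2/(4s)<1$. Hence $\operatorname{dec}_T(S)\ge\epsilon T/2$.

If $I(M;S)\le b'$, then $\mathbb E\log|S|\ge H(M\mid S)\ge1+\log s$. So $|S|\ge s$ with probability at least $1/\log K$, and
$$\mathcal D_P(b')\ge\epsilon T/(2\log K).$$

For (a), take $\epsilon=\sqrt{s/T}$. For (b), use $K=m^d$ cubes carrying bumps of height $\epsilon=1/(2m)$, with the least $m$ that meets the condition on $s$. Since $2^b\le T^{d/2}$, this $m$ is at most $(T2^b)^{1/(d+2)}$ times a logarithmic factor. Theorem 4.1 gives both lower bounds.

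For the upper bound in (a), divide the arms into $2^b$ nearly equal groups. Ask which group contains a best arm. On its $K'$ arms, run the policy of Audibert and Bubeck (2009), which has regret $O(\sqrt{K'T})$. For (b), do the same on a grid with $\lceil(T2^b)^{1/(d+2)}\rceil$ points per side. ∎

### C.5 Proof of Theorem 4.5(a)

We work in nats. Put $n=d-1$ and $u=\theta/\|\theta\|$, and let $r$ be the Bayesian regret of a protocol that uses $b$ bits. We may assume $r\le d\sqrt T$. Since $\Delta_\theta(a)\ge\|a-u\|^2/4$,
$$\mathbb E\sum_t\|a_t-u\|^2\le4r.\tag{3}$$

**Information obtained.** Let $V=\sum_ta_ta_t^\top$, let $\ell$ be the likelihood of the rewards, and let $\nu=\mathcal N(0,I/d)$. Expand around $\theta$ and integrate. The linear term can only increase the Gaussian integral, so for every history
$$\int\frac{\ell(\theta')}{\ell(\theta)}\,\nu(d\theta')\ge e^{-d\|\theta\|^2/2}\det(I+V/d)^{-1/2}.$$

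Apply (F3) with the following reference law for the history. Each answer follows its conditional law given the past history alone, decisions follow $p_t$, and rewards come from a parameter drawn from $\nu$. This gives
$$I(\theta;\mathcal H_T)\le b\ln2+\tfrac d2+\tfrac12\mathbb E\ln\det(I+V/d).$$
Use Hadamard's inequality in an orthonormal basis that contains $u$. The diagonal entry of $V$ along $u$ is at most $T$, and the others sum to at most $\sum_t\|a_t-u\|^2$. By concavity and (3),
$$I(\theta;\mathcal H_T)\le b\ln2+\tfrac d2+\tfrac12\ln(2T)+\tfrac n2\ln(1+8r/d^2).\tag{4}$$

**Information required.** Suppose that $\Pr[\|X-x\|\le s]\le(Bs)^k$ for all $x$ and $s$. Then $\mathbb Ee^{-\lambda\|X-x\|}\le k!(B/\lambda)^k$. For any estimate $\hat X$, the Donsker–Varadhan inequality with $\lambda=k/\mathbb E\|X-\hat X\|$ gives
$$I(X;\hat X)\ge k\ln\frac1{eB\,\mathbb E\|X-\hat X\|}.$$

For $X=u$ we can take $k=n$ and $B=1$, because surface area is monotone under inclusion of convex sets. By (3), the average decision estimates $u$ with mean error at most $2\sqrt{r/T}$.

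For $X=\|\theta\|$, whose density is at most $2d$, we can take $k=1$ and $B=4d$. The average reward estimates it with mean error at most $r/T+1/\sqrt T\le2d/\sqrt T$.

Since $u$ and $\|\theta\|$ are independent,
$$I(\theta;\mathcal H_T)\ge I(u;\mathcal H_T)+I(\|\theta\|;\mathcal H_T)\ge\tfrac n2\ln(T/r)+\tfrac12\ln T-Cd .$$
Comparing with (4), the terms $\frac12\ln T$ cancel, and we obtain $r(1+8r/d^2)\ge cT4^{-b/n}$. Considering separately $r\le d^2$ and $r>d^2$ gives $r\ge c\Psi$. ∎

### C.6 Proof of Theorem 4.5(b) and (c)

Again put $n=d-1$. We restrict $\theta$ to the span of $\Pi$. The agent can play any point of $A_0=\operatorname{conv}\Pi$ by randomizing, and the noise remains $O(1)$-subgaussian.

**Exploration.** Fix an integer $J\ge0$ and $\delta\in(0,1]$. Put $\epsilon_j=2^{-j}$ and $\alpha=1/256$. In stage $j=0,\dots,J-1$, apply (F4) on $A_j$ with accuracy $\alpha\epsilon_j$ and failure probability $\delta16^{j-J}$. Call the estimate $\hat\theta_j$, and set
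$$A_{j+1}=\Big\{a\in A_j:\ \max_{a'\in A_j}\langle a'-a,\hat\theta_j\rangle\le\tfrac34\epsilon_j\Big\}.$$
Let $F$ be the first stage that fails, with $F=J$ if none does. By induction,
$$\{a\in A_0:\Delta_\theta(a)\le\epsilon_j\}\subseteq A_j\subseteq\{a\in A_0:\Delta_\theta(a)\le2\epsilon_j\}\qquad\text{for }j\le F.\tag{5}$$

Put $G=d(d+\ln(1/\delta))$. Stage $j$ lasts at most $CG(J-j)4^j$ rounds, and its gaps are at most $2\epsilon_{\min\{j,F\}}$. Summing over the stages, and using $\Pr[F=j]\le\delta16^{j-J}$ for $j<J$, exploration has expected regret at most $CG2^J$. It has no regret when $J=0$.

After exploring, the agent commits to one point. In both parts we show that this point has expected gap at most $C2^{-J}4^{-b/n}$. We analyze the untruncated procedure, since stopping at the horizon only lowers the regret. The total regret is then at most
$$CG2^J\mathbf 1\{J>0\}+CT2^{-J}4^{-b/n}.$$
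The best $J$ makes this at most $C\min\{T4^{-b/n},\sqrt{GT}\,2^{-b/n}\}$.

**Part (b).** Take $\delta=1$, so that $G=d^2$. Put $s_j=2^{b-1-(J-j)}$ for $0\le j\le J$. Form the union of the lists $\mathcal L(A_j,s_j)$ over those $j$ with $s_j\ge1$. If $b=0$, use a single point of $A_J$ instead. There are at most $2^b$ points. The agent asks which is best and commits to it.

Its gap is at most $C\epsilon_Fs_F^{-2/n}$. If $s_F\ge1$, this follows from (1) and (5). If $s_F<1$, it holds because the list contains a point of $A_J\subseteq A_F$. This bound is at most $C2^{-J}4^{-b/n}8^{J-F}$, and $\mathbb E\,8^{J-F}\le2$.

**Part (c).** Take $\delta=4^{-b/n}$, so that $G\le C(d^2+b)$. If $J=0$, the source names the best point of $\mathcal L(A_0,2^b)$, and (1) applies. Assume $J\ge1$, write $\epsilon=2^{-J}$, and define the norms
$$\|v\|_\phi=\max_{a\in A_0}\frac{|\langle a,v\rangle|}{\Delta_\phi(a)+\epsilon}.$$
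If $\|\phi'-\phi\|_\phi\le1/4$, the optimal rewards of $\phi$ and $\phi'$ differ by at most $\epsilon/4$. Therefore
$$\tfrac12(\Delta_\phi+\epsilon)\le\Delta_{\phi'}+\epsilon\le\tfrac32(\Delta_\phi+\epsilon),\tag{6}$$
and the two norms agree within a factor 2.

*A colored net.* Put $\rho=1/64$. Take a maximal set of models such that $\|\phi'-\phi\|_\phi>\rho$ for every ordered pair of distinct members. It is finite by compactness. By maximality and (6), each $\theta$ has a net point $\phi(\theta)$ within distance $2\rho$ of it in both of their norms.

Join two net points if their distance is at most $1/4$ in either of their norms. In $\|\cdot\|_\phi$, the neighbors of $\phi$ lie within $1/2$ of $\phi$ and are more than $\rho/2$ apart. Comparing volumes, there are at most $(1+2/\rho)^d$ of them. So the net has a proper coloring with $2^{C_0d}$ colors, for a universal integer $C_0$.

*The message.* If $b<C_0d$, then $4^{-b/n}\ge c$, and committing to any point of $A_J$ suffices. Otherwise let $\phi=\phi(\theta)$ and $A_\phi=\{a\in A_0:\Delta_\phi(a)\le\epsilon\}$. The source sends the color of $\phi$ and the index of the best point $a^\circ$ of $\mathcal L(A_\phi,2^{b-C_0d})$.

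By (6), $A_\phi$ contains an optimal decision for $\theta$, and $\Delta_\theta\le2\epsilon$ on $A_\phi$. So (1) gives $\Delta_\theta(a^\circ)\le C\epsilon4^{-b/n}$.

*Decoding.* After exploring, the agent looks for a model $\theta'$ such that $\phi(\theta')$ has the announced color and $|\langle a,\theta'-\hat\theta_j\rangle|\le\alpha\epsilon_j$ for all $j<J$ and $a\in A_j$. It reads the announced index in the list of $\phi(\theta')$, and commits to that point if it lies in $A_J$. In every other case it commits to an arbitrary point of $A_J$.

Suppose that $F=J$. Then $\theta$ itself qualifies, so some $\theta'$ is found. For $a\in A_0$, let $j<J$ be the last stage with $a\in A_j$. We have $|\langle a,\theta'-\theta\rangle|\le2\alpha\epsilon_j$, while (5) gives $\Delta_\theta(a)+\epsilon\ge\epsilon_j/2$. Hence $\|\theta'-\theta\|_\theta\le4\alpha=\rho$. Using (6),
$$\|\phi(\theta')-\phi\|_\phi\le2\|\phi(\theta')-\phi\|_\theta\le2(4\rho+\rho+2\rho)<\tfrac14 .$$
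The coloring is proper, so $\phi(\theta')=\phi$ and the agent recovers $a^\circ$. If $a^\circ\notin A_J$, then by (5) its gap exceeds $\epsilon$, and the substitute has at most twice that gap.

If $F<J$, the committed point has gap at most $2\epsilon_F$. This case contributes at most $\sum_{j<J}2\epsilon_j\delta16^{j-J}\le C\epsilon4^{-b/n}$ to the expectation. The expected gap is therefore at most $C2^{-J}4^{-b/n}$, as required. ∎
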